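# A short proof of the tail bound for weighted nearest neighbour classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cannings (2013) gave two conditions for the tail of a univariate distribution to contribute $o(s_n^2)$ to the excess risk of a weighted nearest neighbour classifier, where $s_n^2$ is the sum of the squared weights. We reduce both to a single condition, and prove the bound by integrating one exponential inequality over the whole tail. The original statement needs two corrections. Its lower bound on the regression function must hold slightly beyond the endpoint of the tail, and its uniformity over Samworth's class of weights $W_{n,\beta}$ holds if and only if $\beta\ge 1/6$. We prove the theorem throughout that range. For smaller $\beta$ we prove it for decreasing weights, and for arbitrary weights with an extra term of smaller order than the squared bias.

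## 1 Introduction

A nearest neighbour classifier labels a new observation by a vote among the training points closest to it (Fix & Hodges, 1951; Cover & Hart, 1967). With suitable weights the method is consistent for every distribution (Stone, 1977), and Samworth (2012) found the leading terms of its excess risk over a compact set. To pass to the whole space one must control the tails, where data are sparse and the two classes may be almost equally likely. In one dimension, this is the purpose of the main results of Cannings (2013), namely Theorems 2.3 and 2.4 of that paper.

Section 2 gives one short proof for both theorems. Section 3 shows that the two places where our statement departs from the original are places where the original is false.

### 1.1 Statistical setting

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random pair in $\mathbb R\times\{1,2\}$. Write $\bar P$ for the law of $X$, and put

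$$\eta(x)=\mathbb P(Y=1\mid X=x),\qquad g=\eta-\tfrac12,\qquad dP^\circ=2g\,d\bar P,\qquad \bar F(x)=\bar P([x,\infty)).$$

The risk of a classifier $C$ over a set $\mathcal R$ is $\mathbb P\{C(X)\ne Y,\ X\in\mathcal R\}$. Subtracting the risk of the Bayes classifier, which predicts class 1 when $g\ge0$, gives the *excess risk*. Throughout, "decreasing" is meant in the weak sense.

### 1.2 Weighted Nearest Neighbour Classifiers

For $x\in\mathbb R$, list the training pairs as $(X_{(i)},Y_{(i)})$ in order of distance from $x$, breaking ties without reference to the labels. Take non-negative weights $\mathbf w_n=(w_{ni})_{i=1}^n$ with sum one. The classifier predicts class 1 at $x$ when

$$S_n(x):=\sum_{i=1}^n w_{ni}\mathbb 1_{\{Y_{(i)}=1\}}\ge\tfrac12 .$$

Fix $\beta\in(0,1/2)$, let $k=\lfloor n^{1-\beta}\rfloor$, and define

$$s_n^2=\sum_{i=1}^n w_{ni}^2,\qquad t_n=\frac1{n^2}\sum_{i=1}^n\{i^3-(i-1)^3\}w_{ni},\qquad \tau_n=\sum_{i>k}w_{ni}.$$

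The class $W_{n,\beta}$ consists of the weights for which

$$s_n^2\le n^{-\beta},\quad t_n^2\le n^{-\beta},\quad \tau_n\le\frac{t_n}{\log n},\quad \sum_{i>k}w_{ni}^2\le\frac{s_n^2}{\log n},\quad \sum_{i=1}^n w_{ni}^3\le\frac{s_n^3}{\log n}.\tag{1.1}$$

In particular, $s_n$ and $\tau_n$ tend to zero uniformly over this class, and $s_n^2\ge1/n$.

For compact $\mathcal R$ and under regularity conditions, Samworth (2012, Theorem 1) showed that the excess risk over $\mathcal R$ is

$$(B_1s_n^2+B_2t_n^2)\{1+o(1)\},\tag{1.2}$$

uniformly over $W_{n,\beta}$, with constants $B_1>0$ and $B_2\ge0$. This motivates the tail bound but plays no part in its proof.

We use two standard inequalities.

- (Hoeffding, 1963.) If $Z=\sum_i c_iZ_i$ with independent $Z_i\in[0,1]$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\exp(\lambda^2\sum_ic_i^2/8)$ for all real $\lambda$. In particular, $\mathbb P\{\mathrm{Bin}(n,q)\le nq/2\}\le e^{-nq^2/2}$.
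- (Dvoretzky–Kiefer–Wolfowitz; see Massart, 1990.) If $\bar F_n(x)=n^{-1}\#\{j:X_j\ge x\}$, then $\mathbb P(\sup|\bar F_n-\bar F|>\epsilon)\le2e^{-2n\epsilon^2}$ for all $\epsilon>0$.

## 2 Classification in the Tails

Fix $x_0>0$ and suppose that $g>0$ on $(x_0,\infty)$. Predicting class 2 at such a point $x$ raises the probability of error by $2g(x)$. The excess risk over $(x_0,\infty)$ is therefore

$$\mathcal E_n=\int_{(x_0,\infty)}\mathbb P\{S_n(x)<1/2\}\,dP^\circ(x).\tag{2.1}$$

Cannings (2013) takes decreasing functions $\eta^\pm$ with $1/2<\eta^-\le\eta\le\eta^+$ on $(x_0,\infty)$ and $\eta^+(x)\to1/2$. Write

$$h(x)=\eta^-(2x)-\tfrac12 .$$

His two theorems assert that $\mathcal E_n=o(s_n^2)$, uniformly over $W_{n,\beta}$, under the following respective conditions as $x\to\infty$.

**C. 1.** *We have $a(x)\{\eta^+(x)-1/2\}\bar F(x)\to0$, where $a(x)=\exp[-W_{-1}\{-2h(x)^2/a_0\}]$, $a_0>1$, and $W_{-1}:(-1/e,0)\to(-\infty,-1)$ is the lower branch of the Lambert function.*

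**C. 2.** *The measure $\bar P$ has a density $\bar f$ on $(x_0,\infty)$, and*
$$B(x):=\frac{\{\eta^+(x)-1/2\}\bar f(x)}{-\dot\eta^-(2x)\,h(x)}\to0 .$$

(The minus sign in the argument of $W_{-1}$ is missing from his definition of $a$, but is present in his display (2.8).)

The original proofs cut the tail at points depending on $n$ and on the weights, and estimate the pieces separately. The first uses two pieces and inverts $s_n^2\log s_n^2$ with the Lambert function. The second uses three pieces and two changes of variable. We know of no other proof. Chaudhuri & Dasgupta (2014), Gadat, Klein & Marteau (2016), Döring, Györfi & Walk (2018) and Cannings, Berrett & Samworth (2020) allow unbounded features, but their rates concern equal weights and assume smoothness of $\eta$.

Our argument has the following antecedents. The way we locate the neighbours is that of Cannings (2013, Lemma 2.1), and is proved again below. Conditioning on the features is standard; see, for instance, Cannings et al. (2020). Combining an exponential inequality with a margin condition is the method of Audibert & Tsybakov (2007, Lemma 3.1). Measuring the margin with $P^\circ$, as our function $G$ does, follows the weak margin condition of Kohler & Krzyżak (2007) and Döring et al. (2018). The simplification comes from seeing that **(C. 1)** and **(C. 2)** each imply a margin condition of this kind for $h$, after which the tail need not be cut.

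### 2.1 A single tail condition

We make two assumptions, which involve no density, derivative or upper envelope.

**T. 1.** *For some $x_*\in[0,x_0)$, the function $\eta^-$ is decreasing and $1/2<\eta^-\le\eta$ on $[x_*,\infty)$.*

**T. 2.** *We have $P^\circ([x,\infty))=o\{h(x)^2\}$ as $x\to\infty$.*

Assumption **(T. 1)** extends the original lower bound a little to the left of $x_0$. The original proofs use that bound as far as $x_0/2$, and Proposition 3.1 shows that some extension is needed. The original assumptions give **(T. 1)** as soon as $x_0$ is replaced by any larger number. They give it for $x_0$ itself if $\eta$ is continuous there. In that case $\eta\ge c>1/2$ on some $[x_*,x_0]$, and we use $\min(\eta^-,c)$, extended by $c$ to the left, which agrees with $\eta^-$ for large $x$.

**Lemma 2.1.** *Each of **(C. 1)** and **(C. 2)** implies **(T. 2)**.*

*Proof.* Since $e^{-W_{-1}(z)}=W_{-1}(z)/z\ge1/|z|$, we have $a\ge1/(2h^2)$. So under **(C. 1)**,
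$$P^\circ([x,\infty))\le2\{\eta^+(x)-1/2\}\bar F(x)=o\{h(x)^2\}.$$
Under **(C. 2)** we have $2g\bar f\le-\tfrac12B\,(h^2)'$. As $h^2$ is decreasing, integration gives $P^\circ([x,\infty))\le\tfrac12h(x)^2\sup_{y\ge x}B(y)$. □

### 2.2 The tail bound

**Theorem 2.2.** *Assume **(T. 1)** and **(T. 2)**, and let $\beta\in(0,1/2)$. As $n\to\infty$:*

*(a) $\mathcal E_n=o(s_n^2+\tau_n^2)$, uniformly over $W_{n,\beta}$.*

*(b) $\mathcal E_n=o(s_n^2)$, uniformly over $W_{n,\beta}$ if $\beta\ge1/6$, and uniformly over the decreasing weight vectors in $W_{n,\beta}$ for every $\beta$.*

*Proof of (a).* Let $b$ be the smallest point of the support of $\bar P$ in $[x_0,\infty)$; if there is none then $\mathcal E_n=0$. Only points $x\ge b$ contribute to (2.1). The interval $[x_*,2b-x_*]$ is a neighbourhood of $b$, so it has mass $q>0$. Let $E$ be the event that it contains at least $k$ training points. For large $n$ we have $\mathbb P(E^c)\le e^{-nq^2/2}=o(s_n^2)$.

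For $x\ge b$, the larger interval $[x_*,2x-x_*]$ is centred at $x$. On $E$ it therefore contains $X_{(1)},\dots,X_{(k)}$, so $g(X_{(i)})\ge h(x)$ for $i\le k$. Since $g\ge-1/2$ and $h\le1/2$,

$$m(x):=\sum_{i=1}^nw_{ni}\,g(X_{(i)})\ge(1-\tau_n)h(x)-\tau_n/2\ge h(x)-\tau_n\quad\text{on }E.\tag{2.2}$$

Given the features, the ordered labels are independent and $S_n(x)-1/2$ has mean $m(x)$. For any $\sigma\ge s_n$, Markov's and Hoeffding's inequalities applied to $e^{-\{S_n(x)-1/2\}/\sigma}$ give

$$\mathbb P\{S_n(x)\le1/2\mid X_1,\dots,X_n\}\le e^{1/8-m(x)/\sigma}.\tag{2.3}$$

Taking $\sigma=s_n+\tau_n$ and combining (2.1)–(2.3),

$$\mathcal E_n\le e^{9/8}L(s_n+\tau_n)+\mathbb P(E^c),\qquad\text{where } L(\sigma):=\int_{[x_*,\infty)}e^{-h/\sigma}\,dP^\circ .\tag{2.4}$$

It remains to show that $L(\sigma)=o(\sigma^2)$ as $\sigma\to0$. Let $G(t)=P^\circ\{x\ge x_*:h(x)\le t\}$. The set here, if non-empty, is an increasing union of half-lines $[x,\infty)$ with $h(x)\le t$, and it recedes to infinity as $t\to0$. Hence **(T. 2)** gives $G(t)=o(t^2)$. Since $G\le1$, we also have $G(t)\le Kt^2$ for some $K$ and all $t>0$. By Fubini's theorem and dominated convergence,

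$$\frac{L(\sigma)}{\sigma^2}=\int_0^\infty\frac{G(\sigma u)}{\sigma^2}\,e^{-u}\,du\to0 .\qquad\square$$

This proves the original bound for all weights with $\tau_n=O(s_n)$, including all weights that vanish beyond rank $k$. The class $W_{n,\beta}$ can also contain weights with $\tau_n$ much larger than $s_n$, a possibility overlooked in display (2.5) of Cannings (2013). For part (b) we show that the near neighbours outvote the distant ones.

*Proof of (b).* Take $n$ so large that $\tau_n\le1/2$ and $\log n\ge6$. By Cauchy–Schwarz, $s_n^2\ge1/(4k)$. The event $E'=\{\sup|\bar F_n-\bar F|\le s_n\}$ therefore fails with probability at most $2e^{-n^\beta/2}=o(s_n^2)$.

Work on $E\cap E'$, fix $x\ge b$, and put $A=\sum_{i\le k}w_{ni}g(X_{(i)})\ge h(x)/2$. It suffices to show that, for all large $n$, uniformly in $x$ and the weights,

$$\tau_n\le A+s_n.\tag{2.5}$$

Indeed, then $m(x)\ge A-\tau_n/2\ge h(x)/4-s_n/2$, and (2.3) with $\sigma=s_n$ gives $\mathcal E_n\le e^{5/8}L(4s_n)+o(s_n^2)=o(s_n^2)$.

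To prove (2.5) we may assume that $s_n<\tau_n$. Let $V=\sum_{i\le k}w_{ni}(i/n)^2$. By (1.1), $\tau_n\log n\le t_n\le3V+3\tau_n$, so

$$s_n<\tau_n\le\frac{3V}{\log n-3}\le n^{-2\beta}.\tag{2.6}$$

On $[x_*,\infty)$ we have $g\ge h$, so $\bar P\{y\ge x_*:t/2<h(y)\le t\}\le G(t)/t\le Kt$. Summing over successive halvings of $t$ gives $\bar F\le2Kh\le2Kg$ on $[x_*,\infty)$. We now bound $V$.

- If $i\le k$ and $X_{(i)}\le x$, then the first $i$ neighbours all lie in $[X_{(i)},\infty)$. Thus $i/n\le\bar F_n(X_{(i)})\le2Kg(X_{(i)})+s_n$, and these indices contribute at most $2KA+s_n$.
- The number $N$ of remaining indices satisfies $N/n\le\bar F_n(x)\le4KA+s_n$. For decreasing weights $w_{ni}\le1/i$, so they contribute at most $N/n$. For $\beta\ge1/6$, Cauchy–Schwarz and (2.6) bound their contribution by $n^{-1/3}s_n\sqrt N\le(s_nN/n)^{1/2}\le s_n+N/n$.

Hence $V\le6KA+3s_n$, and (2.5) follows from (2.6) once $\log n-3\ge\max(18K,9)$. □

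**Remarks**

- Reflecting the line or exchanging the classes gives the same results for the left tail and for tails with $\eta<1/2$. Tied votes are covered by (2.3).
- If $h\ge\epsilon>0$, then $L(\sigma)\le e^{-\epsilon/\sigma}$. So (2.4) also gives $\mathcal E_n=O(n^{-M})$ for every $M$, which is Proposition 2.2 of Cannings (2013).

**Corollary 2.3.** *Suppose that (1.2) holds for $\mathcal R=[-x_0,x_0]$, and that each tail satisfies **(T. 1)** and **(T. 2)**, up to reflection and exchange of classes. If $B_2>0$ or $\beta\ge1/6$, then (1.2) holds for $\mathcal R=\mathbb R$, uniformly over $W_{n,\beta}$. In every case it holds uniformly over the decreasing weight vectors in $W_{n,\beta}$.*

*Proof.* Add the contributions of the three regions, using Theorem 2.2 and $\tau_n\le t_n/\log n$. □

## 3 Counterexamples

Neither example below is needed for Section 2. The first shows that we cannot allow the lower bound on $\eta$ to stop at $x_0$.

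**Proposition 3.1.** *There is a distribution satisfying the original assumptions on $(x_0,\infty)$, including **(C. 1)** and **(C. 2)**, for which equal weights on the $\ell=\lfloor\sqrt n\rfloor$ nearest neighbours give $\liminf\mathcal E_n/s_n^2>0$.*

*Proof.* Take $x_0=1$, $\bar P(\{1\})=1/2$ and $\eta(1)=0$. For $x>1$ let $\bar f(x)=x^{-3}$ and $\eta^\pm(x)=\eta(x)=1/2+1/(2x)$. Then $B(x)=16/x$. Since $|W_{-1}(z)|\sim\log(1/|z|)$ as $z\to0$, the expression in **(C. 1)** is $O(x^{-1}\log x)$. For each $\beta\in(0,1/2)$, the weights belong to $W_{n,\beta}$ for large $n$.

Let $1<x<1+\ell/(8n)$. The expected number of training points in $(1,2x-1]$ is at most $\ell/4$, so with probability at least $1/2$ there are fewer than $\ell/2$. With probability tending to one there are at least $\ell$ points at the atom. When both events occur, $S_n(x)<1/2$. By (2.1),
$$\mathcal E_n\ge\{1+o(1)\}\frac{\ell}{16n}=\{1+o(1)\}\frac{s_n^2}{16}.\qquad\square$$

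The second example shows that the threshold $1/6$ is exact. It places most of the weight on neighbours that say almost nothing about the class, so that the distant ones decide the vote.

**Proposition 3.2.** *For each $\beta\in(0,1/6)$ there is a distribution satisfying **(T. 1)**, **(C. 1)** and **(C. 2)** for which*
$$\limsup_{n\to\infty}\ \sup_{\mathbf w_n\in W_{n,\beta}}\mathcal E_n/s_n^2=\infty .$$

*Proof.* Fix $\gamma\in(2\beta,1/3)$. Let $n$ run through the values $2^{j!}$, $j\ge j_0$, with $j_0$ large. For each such $n$ put $y=n^\beta$, $z=n^\gamma$, and

$$H_n=[y,y+1],\qquad I_n=[z,z+1],\qquad J_n=[2z-y/2,\ 2z-y/2+1].$$

Choose a continuous density $\bar f$ that gives each of these intervals $[u,u+1]$ mass $1/(u\log^2u)$, and puts the remaining mass, at least $9/10$, on $[-1,0]$. Set $\eta=0$ on $[-1,0]$. Take $x_*=4$ and $x_0=5$, and for $x\ge4$ let $\eta^\pm=\eta=1/2+g$, where

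$$g(x)=\frac1x+\int_{x/2}^\infty\bar f(t)\log^2t\,dt .$$

For large $j_0$ we have $g\le1/2$, and consecutive left endpoints $u$ have ratio at least $3/2$. Hence $g(x)\asymp1/x$ and $\bar F(x)=O\{1/(x\log^2x)\}$. As $a(x)=O(x^2\log x)$, condition **(C. 1)** holds. Also $-\dot\eta(2x)\ge\frac12\bar f(x)\log^2x$, so $B(x)=O(1/\log^2x)$ and **(C. 2)** holds. Assumption **(T. 1)** is immediate.

To define the weights, let
$$q=\bar P(H_n\cup I_n)\asymp\frac{n^{-\beta}}{\log^2n},\qquad r=\bar P(J_n)\asymp\frac{n^{-\gamma}}{\log^2n},\qquad\tau=n^{-\gamma}\log n.$$
Spread weight $1-\tau$ evenly over the ranks in $[n(q+r/3),\,n(q+2r/3)]$, and weight $\tau$ evenly over the ranks above $n/2$. For large $n$ the first block lies below $k$ and the second above it, so $\tau_n=\tau$. Moreover,

$$s_n^2\asymp n^{\gamma-1}\log^2n,\qquad t_n\asymp q^2,\qquad\sum_{i>k}w_{ni}^2=\frac{2\tau^2}n,\qquad\sum_{i=1}^nw_{ni}^3=O(s_n^4).$$

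Since $\gamma>2\beta$, we have $\tau\log n=o(t_n)$, and all of (1.1) holds for large $n$.

Apart from $H_n$, $I_n$ and $J_n$, the support lies to the left of $y/4$ or to the right of $3z$. So for $x\in I_n$, the training points in $H_n\cup I_n$ are ranked first, and those in $J_n$ next. Because $r\sqrt n\to\infty$, Chebyshev's inequality shows that, with probability tending to one:

- fewer than $n(q+r/3)$ points lie in $H_n\cup I_n$;
- at least $n(q+2r/3)$ points lie in $H_n\cup I_n\cup J_n$;
- at most $n/8$ points lie outside $[-1,0]$.

On this event the first block of weights falls entirely on $J_n$, and at least three quarters of the second falls on $[-1,0]$. Thus, for large $n$ and all $x\in I_n$,
$$m(x)\le g(z)-\tau/4\le-\tau/8 .$$
The conditional variance of $S_n(x)$ is at most $s_n^2/4$, which is $o(\tau^2)$ because $\gamma<1/3$. Hence $\mathbb P\{S_n(x)<1/2\}\to1$ uniformly on $I_n$, and

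$$\frac{\mathcal E_n}{s_n^2}\ge\{1+o(1)\}\frac{P^\circ(I_n)}{s_n^2}\asymp\frac{n^{1-3\gamma}}{\log^4n}\to\infty .\qquad\square$$

## 4 Discussion

Inequality (2.4) separates the two sides of the problem. The weights enter through the number $s_n+\tau_n$, and the tail of the distribution through the fixed function $L$. This is why one argument covers both conditions of Cannings (2013), and why uniformity in part (a) requires no further work. We have not revisited that paper's Corollary 2.5, its Cauchy expansions or its result in higher dimensions.

Two questions are not settled here.

- Under what conditions can $\eta^-(2x)$ be replaced by $\eta^-(x)$ in **(T. 2)**?
- The bound (2.3) holds in every dimension. What should replace (2.2) when the decision boundary is unbounded?

## References

Audibert, J.-Y., & Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*, *35*, 608–633.

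Cannings, T. I. (2013). *Nearest neighbour classification in the tails of a distribution*. Essay, Statistical Laboratory, University of Cambridge.

Cannings, T. I., Berrett, T. B., & Samworth, R. J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.*, *48*, 1789–1814.

Chaudhuri, K., & Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *Advances in Neural Information Processing Systems*, *27*.

Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Th.*, *13*, 21–27.

Döring, M., Györfi, L., & Walk, H. (2018). Rate of convergence of $k$-nearest-neighbor classification rule. *J. Mach. Learn. Res.*, *18*(227), 1–16.

Fix, E., & Hodges, J. L. (1951). *Discriminatory analysis – nonparametric discrimination: Consistency properties*. Technical Report 4, USAF School of Aviation Medicine.

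Gadat, S., Klein, T., & Marteau, C. (2016). Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. *Ann. Statist.*, *44*, 982–1009.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, *58*, 13–30.

Kohler, M., & Krzyżak, A. (2007). On the rate of convergence of local averaging plug-in classification rules under a margin condition. *IEEE Trans. Inf. Th.*, *53*, 1735–1742.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, *18*, 1269–1283.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.*, *40*, 2733–2763.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, *5*, 595–620.
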